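\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.37in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Asymptotic symmetry is necessary and sufficient\\ for randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Randomization tests are exact when the data are invariant to a group of transformations, and they often keep their level in large samples when the invariance is absent. This work determines when that happens for the two classical tests of means, with no assumption on moments, tails, or the existence of a limit law. For iid data, Fisher's two-sided sign-flip test is asymptotically valid at all levels if and only if the Kolmogorov distance between the sum and its negative tends to zero. The test is then asymptotically exact. The two sample permutation test with asymptotically equal sample sizes is valid if and only if sums of differences have the same property. With unequal proportional sizes, it is valid for both orderings of the populations if and only if their convolution powers merge. These statements hold uniformly over arbitrary classes of distributions. Necessity comes from an identity that turns the average over-rejection of the test into a Cram\'er--von Mises measure of asymmetry. For fixed distributions, each condition reduces to an explicit criterion on a single observation.
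\end{abstract}

\section{Introduction}

The central limit theorem makes a sum of many centred terms nearly Gaussian, and therefore nearly symmetric, however skewed the terms may be. This is the usual explanation of why the sign-flip test of \citet{FISHER}, which is exact for symmetric data, keeps its level for large asymmetric samples. But the test never refers to the Gaussian distribution, and a sum can become symmetric without having any limit law. \citet{KASHLAK} proposed that asymptotic symmetry is itself the property that matters, and asked how far the sign-flip test and the permutation test of \citet{PITMAN} tolerate a failure of invariance. Two questions follow. Does asymptotic symmetry of the test statistic alone guarantee the level? Can the level be correct for any other reason?

\begin{example}
\label{ex:intro}
Let $X_1,X_2,\ldots$ be iid with mean zero and sums $S_n=X_1+\cdots+X_n$. For some $1<\kappa<2$, suppose that
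\[
x^\kappa\Prob(X_1>x)\to c_+ \quad\text{and}\quad x^\kappa\Prob(X_1<-x)\to c_-,
\qquad c_++c_->0 .
\]
The randomization distribution of $n^{-1/\kappa}S_n$ remains random in the limit, and it is driven by the same large observations as $S_n$. Hence, the level cannot be read off from a comparison of two limit laws. The results below show that the test is asymptotically exact if $c_+=c_-$, and that otherwise the two-sided test exceeds some nominal level.
\end{example}

The main result is Theorem~\ref{thm:one} in Section~\ref{sec:one}. For iid data from an arbitrary distribution, the two-sided sign-flip test is asymptotically valid at all levels if and only if
\[
\sup_{y\in\real}\,\lvert\Prob(S_n\le y)-\Prob(-S_n\le y)\rvert\to0 ,
\]
and its p-value is then asymptotically uniform. In particular, there is no distribution for which the test is valid at all levels and conservative at some. A single number decides the matter. If the observed sum is the median of itself and two randomized copies with limiting probability at least $1/3$, then the test is asymptotically exact at every level.

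Section~\ref{sec:two} treats the permutation test for a difference of means with samples from $F$ and $G$. Theorem~\ref{thm:two} shows that a balanced test is valid exactly when $\sum_{i\le n}(X_i-Y_i)$ is asymptotically symmetric. In an unbalanced design, any average under-rejection for $(F,G)$ is offset by over-rejection for $(G,F)$. The test is valid for both orderings exactly when the laws of $\sum_{i\le n}X_i$ and $\sum_{i\le n}Y_i$ merge in Kolmogorov distance.

Section~\ref{sec:domain} identifies the distributions that satisfy these conditions. Theorem~\ref{thm:domain} is a criterion on one observation, in the manner of the classical criteria for domains of attraction.

The large sample theory of randomization tests goes back to \citet{HOEFFDING52}; see \citet{RRS} for a survey. Under finite variances, \citet{ROMANO} showed that the sign-flip test only needs a zero mean, and that the permutation test of equal means is asymptotically exact when the variances or the limiting sample fractions agree. Studentization removes the latter restriction \citep{JANSSEN,CHUNG}. Further sufficient conditions are given by \citet{CRS} for a fixed finite group and an invariant weak limit, by \citet{TOULIS} for approximate randomization, and by \citet{CGT} and \citet{CG} for resampling distributions with random limits. \citet{DUTZ} characterize the null hypotheses that admit randomization tests with exact finite sample level. The conditions in \citet{KASHLAK} concern moments and the Lipschitz constant of the statistic. As a p-value is unchanged by rescaling the statistic, such conditions cannot determine the level on their own, and no result of that paper is used here.

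The closest earlier work is \citet{JP}. They characterize when the law of a linear resampling statistic, conditional on the data or averaged over the data, approximates the law of the original statistic. Their answers involve asymptotic normality and, for random signs, symmetry. The level is a different quantity, since it depends on the joint law of the statistic and its critical value, and no assumption-free characterization of it appears to have been known. The analogous problem for Student's statistic was solved by \citet{GGM}: it is asymptotically standard normal exactly for mean zero laws in the Gaussian domain of attraction. The domain found here for Fisher's test is strictly larger.

\section{Asymptotic Invariance}
\label{sec:one}

Products and powers of laws on $\real$ denote convolutions. Thus, if the $X_i$ are iid with law $F$, then $S_n$ has law $F^n$. The law of $-X_1$ is $\tilde F$. The Kolmogorov distance and the asymmetry of a law are
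\[
d(\mu,\nu)=\sup_y\,\lvert\mu(-\infty,y]-\nu(-\infty,y]\rvert
\quad\text{and}\quad s(\mu)=d(\mu,\tilde\mu).
\]
The distance $d$ controls all open and closed half-lines, is unchanged by reflecting both laws, and does not increase when both are convolved with a third. The function $\sgn$ takes the values $-1,0,1$.

Let a finite group $\bG$ with normalized Haar measure $\rho$ act on the data $X$, and let $T$ be a real statistic. With $\xi_0,\xi_1,\ldots$ iid uniform on $[0,1]$ and independent of $X$, define
\[
U=\rho\{g:T(gX)<T(X)\}+\xi_0\,\rho\{g:T(gX)=T(X)\}.
\]
The one-sided p-values are $U$ and $1-U$, and the two-sided p-value is $p=2\min\{U,1-U\}$. All three are uniform when the law of $X$ is $\bG$-invariant. The random breaking of ties is discussed in Section~\ref{sec:ties}.

Let $g_1,g_2,\ldots$ be independent draws from $\rho$. Let $I_t$ indicate that $(T(g_tX),\xi_t)$ precedes $(T(X),\xi_0)$ in lexicographic order. Given $(X,\xi_0)$, the $I_t$ are iid Bernoulli$(U)$. Hence, for integers $B\ge1$,
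\begin{equation}
\label{eq:moments}
\E U^B=\Prob(I_1=\cdots=I_B=1).
\end{equation}
The \emph{average over-rejection} of the two-sided test is
\begin{equation}
\label{eq:excess}
\cE:=\int_0^1 2(1-\alpha)\{\Prob(p\le\alpha)-\alpha\}\,d\alpha
=\E(2U-1)^2-\frac13=\frac23-2\,\Prob(I_1\ne I_2).
\end{equation}
The equalities follow from $1-p=|2U-1|$ and $\Prob(I_1\neq I_2)=2\E[U(1-U)]$. The event $I_1\ne I_2$ says that $T(X)$ lies between $T(g_1X)$ and $T(g_2X)$.

For a sequence of tests indexed by $n$ and a class $\cP$ of distributions, three conditions are considered.
\begin{itemize}
\item[\bf C1] The tests are asymptotically exact: $\sup_{\cP}\sup_{\alpha\in[0,1]}|\Prob(U_n\le\alpha)-\alpha|\to0$.
\item[\bf C2] The two-sided tests are asymptotically valid: $\limsup_n\sup_{\cP}\Prob(p_n\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
\item[\bf C3] The two-sided tests are valid on average: $\limsup_n\sup_{\cP}\cE_n\le0$.
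\end{itemize}
Clearly C1 implies C2, and C2 implies C3 by the reverse Fatou lemma. Also, C1 holds if and only if $\E U_n^B\to1/(B+1)$ uniformly over $\cP$ for every $B$. This is the method of moments applied along arbitrary sequences in $\cP$. A class with one element gives the usual pointwise statements.

In the \emph{sign-flip test}, $X_1,\ldots,X_n$ are iid with law $F$, the group is $\{-1,1\}^n$, and $T(X)=S_n$. Student's statistic gives the same test, as it is an increasing function of $S_n$ on each orbit. The following theorem rests on the three lemmas that come after it.

\begin{theorem}
\label{thm:one}
Let $\cP$ be any class of laws on $\real$. For the sign-flip test, each of C1, C2, and C3 is equivalent to
\begin{equation}
\label{eq:sym}
\sup_{F\in\cP}s(F^n)\to0 .
\end{equation}
Whether or not these conditions hold,
\begin{equation}
\label{eq:cubic}
\limsup_{n\to\infty}\,\sup_{F\in\cP}\cE_n\ \ge\ \frac23\,\limsup_{n\to\infty}\,\sup_{F\in\cP}s(F^n)^3 .
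\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:sym}, and apply Lemma~\ref{lem:cells} with $k$ fixed. Each of the $k$ cells has a Binomial$(n,1/k)$ number of elements, so the first term of the bound tends to zero uniformly over $\cP$. Letting $k\to\infty$ gives C1. It remains to prove \eqref{eq:cubic}, which shows that C3 implies \eqref{eq:sym}.

There is nothing to prove if the left side of \eqref{eq:cubic} takes its largest possible value $2/3$. Otherwise, by \eqref{eq:excess} and Jensen's inequality, there is an $\eta>0$ with $\eta\le\E U_n\le1-\eta$ for all large $n$ and all $F\in\cP$. Let $\Delta_t$ be the sum of the observations that $g_t$ flips, so that $T(X)-T(g_tX)=2\Delta_t$. Then
\begin{equation}
\label{eq:bothsigns}
\Prob(\Delta_1\ge0)\ge\E U_n\ge\eta,\qquad \Prob(\Delta_1\le0)\ge1-\E U_n\ge\eta .
\end{equation}
As $\Delta_1$ has Binomial$(n,1/2)$ terms, Lemma~\ref{lem:stable} applies to $\cP$.

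Take $n=4r$. Let $A_0$, $A_1$, and $A_2$ be the sums of the observations flipped by both $g_1$ and $g_2$, by $g_1$ only, and by $g_2$ only. Then
\begin{equation}
\label{eq:split}
\Delta_1=A_0-(-A_1),\qquad \Delta_2=A_0-(-A_2).
\end{equation}
Each $A_i$ has $r+o_P(r)$ terms. Realize the $A_i$ as initial sums of three independent iid sequences, and let $A_i'$ be the sum of the first $r$ terms of the corresponding sequence. For $t=1,2$, each of $\Delta_t$ and $A_0'+A_t'$ consists of their shared terms and $o_P(r)$ further terms. Conditioning on the numbers of terms, Lemma~\ref{lem:stable} shows that both sums have the sign of the shared part with probability tending to one uniformly over $\cP$.

The indicator $I_t$ depends only on $\sgn\Delta_t$, $\xi_0$, and $\xi_t$. In the notation of Lemma~\ref{lem:median}, it follows that, uniformly over $\cP$,
\[
\Prob(I_1\ne I_2)=\psi(F^r,\tilde F^r)+o(1).
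\]
Reflection gives $\psi(F^r,\tilde F^r)=\psi(\tilde F^r,F^r)$, so that lemma bounds this quantity by $\{1-s(F^r)^3\}/3$. By \eqref{eq:excess}, $\cE_{4r}\ge\frac23s(F^r)^3-o(1)$, which proves \eqref{eq:cubic}.
\end{proof}

The first lemma is a form of the identity behind the two sample test of \citet{LEHMANN}. The decomposition \eqref{eq:split} is what brings it to bear on a randomization p-value.

\begin{lemma}
\label{lem:median}
Let $V\sim\mu$ and $W_1,W_2\sim\nu$ be independent. Let $\psi(\mu,\nu)$ be the probability that $V$ is the middle one of the three, with ties broken by independent uniform variables. Then
\[
\psi(\mu,\nu)+\psi(\nu,\mu)\le\tfrac23\{1-d(\mu,\nu)^3\}.
\]
\end{lemma}

\begin{proof}
Let $\bar\mu=(\mu+\nu)/2$, and map a value $v$ with tie-breaker $\xi$ to $\bar\mu(-\infty,v)+\xi\bar\mu\{v\}$. This map is nondecreasing in lexicographic order, and it sends $\bar\mu$ to the uniform law. The images of $\mu$ and $\nu$ therefore have distribution functions $H_1,H_2$ on $[0,1]$ with $H_1(u)+H_2(u)=2u$. These are continuous, so the order of the variables is almost surely preserved.

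The difference $\delta=H_1-H_2$ is $2$-Lipschitz and vanishes at $0$ and $1$. Evaluating it at $u=\bar\mu(-\infty,y]$ shows that $\max|\delta|\ge d(\mu,\nu)$. Since $\int H_i(1-H_i)\,dH_i=1/6$,
\begin{align*}
\psi(\mu,\nu)+\psi(\nu,\mu)
&=2\int H_2(1-H_2)\,dH_1+2\int H_1(1-H_1)\,dH_2\\
&=4\int_0^1\{H_1(1-H_1)+H_2(1-H_2)\}\,du-\frac23\\
&=4\int_0^1\Big\{2u(1-u)-\frac{\delta^2}2\Big\}\,du-\frac23
=\frac23-2\int_0^1\delta^2\,du .
\end{align*}
With $a=\max|\delta|$, the Lipschitz bound gives $\int\delta^2\ge\int_{-a/2}^{a/2}(a-2|u|)^2du=a^3/3$.
\end{proof}

Call a class $\cP$ \emph{sign stable} if
\[
\sup_{F\in\cP}\Prob(\sgn S_{r+j}\ne\sgn S_r)\to0
\quad\text{as } r\to\infty \text{ and } j/r\to0,\ j\ge0 .
\]
The second step in the next proof adapts the argument of \citet{PERES} for the noise stability of weighted majorities.

\begin{lemma}
\label{lem:stable}
Let $L_n$ be random nonnegative integers, independent of the data and with laws not depending on $F$, such that $L_n/n\to c>0$ in probability. Suppose that, for some $\eta>0$, both $\Prob(S_{L_n}\ge0)$ and $\Prob(S_{L_n}\le0)$ are at least $\eta$ for all large $n$ and all $F\in\cP$. Then $\cP$ is sign stable. In particular, \eqref{eq:sym} implies sign stability.
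\end{lemma}

\begin{proof}
The first step is to show that, for every $F$,
\begin{equation}
\label{eq:subsample}
\Prob(S_j\ge0)\ge\Prob(S_l\ge0)/112\qquad\text{if } 2j\le l\le4j .
\end{equation}
Condition on $X_1,\ldots,X_l$ with $S_l\ge0$, and let $v=l^{-1}\sum_i(X_i-S_l/l)^2$. Let $A$ be a uniformly random subset of size $j$, and put $V=\sum_{i\in A}(X_i-S_l/l)$. Conditionally, $\E V=0$ and $\E V^2=jv(l-j)/(l-1)\ge jv/2$. The mean of a convex function of a sample sum does not decrease when the sampling is done with replacement \citep[Theorem 4]{HOEFFDING63}. The fourth central moment of the $l$ values is at most $lv^2$, so
\[
\E V^4\le jlv^2+3j^2v^2\le28(\E V^2)^2 .
\]
If $v=0$, then $V=0$. Otherwise, the Cauchy--Schwarz and H\"older inequalities give
\[
\Prob(V\ge0)\ge\frac{(\E|V|)^2}{4\,\E V^2}\ge\frac{(\E V^2)^2}{4\,\E V^4}\ge\frac1{112}.
\]
When $V\ge0$, the sum $\sum_{i\in A}X_i$ is nonnegative. Unconditionally this sum has the law of $S_j$, which proves \eqref{eq:subsample}.

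For large $j$ and $n=\lfloor3j/c\rfloor$, the variable $L_n$ lies in $[2j,4j]$ with probability at least $1-\eta/2$. Hence, some $l$ in this range has $\Prob(S_l\ge0)\ge\eta/2$. The same reasoning applies to $-X_i$. With $q=\eta/224$, there is thus a $j_0$ such that
\[
\min\{\Prob(S_j\ge0),\Prob(S_j\le0)\}\ge q\qquad\text{for all } j\ge j_0,\ F\in\cP .
\]

For the second step, let $j\ge j_0$ and $k=\lfloor r/j\rfloor+1$. Write $S_{r+j}=R+Z_1+\cdots+Z_k$, where the $Z_i$ are sums over disjoint blocks of length $j$, $R$ holds the remaining terms, and $Z_k=S_{r+j}-S_r$. Let $f=\sgn S_{r+j}$, and let $f_i$ be the same sign after $Z_i$ is replaced by an independent copy $Z_i'$. The variables $\varepsilon_i=\sgn(Z_i-Z_i')$ are independent with mean zero. Monotonicity gives $|f-f_i|=(f-f_i)\varepsilon_i$, and exchanging $Z_i$ with $Z_i'$ gives $\E[f_i\varepsilon_i]=-\E[f\varepsilon_i]$. Therefore,
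\[
k\,\Prob(f\ne f_k)\le\sum_{i=1}^k\E|f-f_i|=2\,\E\Big[f\sum_{i=1}^k\varepsilon_i\Big]\le2\sqrt k .
\]
If $f>\sgn S_r$ and $Z_k'\le0$, or if $f<\sgn S_r$ and $Z_k'\ge0$, then $f\ne f_k$. By the independence of $Z_k'$,
\[
\Prob(\sgn S_{r+j}\ne\sgn S_r)\le q^{-1}\Prob(f\ne f_k)\le2q^{-1}\sqrt{j/r}.
\]
For $j<j_0$, compare both $S_r$ and $S_{r+j}$ with $S_{r+2j_0}$. The last assertion of the lemma is the case $L_n=n$ and $\eta=1/3$.
\end{proof}

The third lemma is a finite sample bound that does not need identical distributions. It uses the exactness of subgroups of sign changes, as in \citet{HARTIGAN}, together with the pairwise independence of subset products, familiar from the standard proof of the theorem of \citet{GL}.

\begin{lemma}
\label{lem:cells}
Let $X_1,\ldots,X_n$ be independent, let $T(X)=S_n$, and let $\bG$ be any subgroup of $\{-1,1\}^n$. Independent uniform elements $h_1,\ldots,h_r$ of $\bG$, $r\ge1$, split the coordinates into $k=2^r$ possibly empty cells according to their sign patterns. Let $\mu_A$ be the law of $\sum_{i\in A}X_i$. Then
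\[
\sup_{\alpha\in[0,1]}|\Prob(U\le\alpha)-\alpha|\le\frac12\,\E\sum_{\text{cells }A}s(\mu_A)+3k^{-1/3}.
\]
\end{lemma}

\begin{proof}
For $u\in\mathbb F_2^r$, put $h^u=\prod_ih_i^{u_i}$, and attach to it an independent uniform tie-breaker, using $\xi_0$ for $u=0$. Let $\hat U$ be the fraction of the $k-1$ nonzero $u$ for which $T(h^uX)$ precedes $T(X)$. Two distinct nonzero vectors of $\mathbb F_2^r$ are linearly independent, so the $h^u$ with $u\ne0$ are uniform on $\bG$ and pairwise independent. Conditioning on $(X,\xi_0)$ gives
\begin{equation}
\label{eq:pairwise}
\E(\hat U-U)^2\le\frac1{4(k-1)}\le\frac1{2k}.
\end{equation}

Now condition on $h_1,\ldots,h_r$. The variable $\hat U$ depends on the data only through the independent cell sums. It is nondecreasing in each of them, because $T(X)-T(h^uX)$ is twice the total of the cell sums flipped by $h^u$. With everything else fixed, $\{\hat U\le\alpha\}$ is therefore a half-line in any one cell sum. Replacing each $\mu_A$ in turn by $(\mu_A+\tilde\mu_A)/2$ changes its probability by at most $\frac12\sum_As(\mu_A)$.

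After the replacement, the cell sums are independent and symmetric. The law of $(T(h^uX))_u$ is then invariant to translations of $u$, so the rank of $T(X)$ is uniform on its $k$ possible values. The distribution function of $\hat U$ is then within $1/k$ of the uniform one. Lastly, \eqref{eq:pairwise} gives $\Prob(|\hat U-U|>k^{-1/3})\le k^{-1/3}/2$. The lemma follows, as $k^{-1}+k^{-1/3}+k^{-1/3}/2\le3k^{-1/3}$.
\end{proof}

For a Poisson sample size, the converse holds without passing to a limit.

\begin{corollary}
\label{cor:poisson}
Let the sample size be Poisson with mean $\tau>0$ and independent of the observations. Let $\mu$ be the law of a sum of Poisson$(\tau/4)$ observations from $F$. Then the sign-flip test has $\cE\ge\frac23s(\mu)^3$. Consequently, $\Prob(p\le\alpha)\le\alpha$ for all $\alpha$ if and only if $F$ is symmetric.
\end{corollary}

\begin{proof}
By Poisson thinning, $A_0,A_1,A_2$ in \eqref{eq:split} are iid with law $\mu$, so Lemma~\ref{lem:median} applies directly. If $\varphi$ is the characteristic function of $F$, then that of $\mu$ is $\exp\{\tau(\varphi-1)/4\}$. By continuity, this is real only if $\varphi$ is real.
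\end{proof}

The corresponding inequality for a non-random sample size is false; see Appendix~\ref{app:fixed}. This is the reason for Lemma~\ref{lem:stable}.

\subsection{Remark on Group Selection}

Subgroups are sometimes preferred to the full group for reasons of computation or power \citep{KH}. Validity of the full test passes to every subgroup whose typical elements flip many coordinates.

\begin{corollary}
Assume \eqref{eq:sym}, and let $|g|$ be the number of coordinates flipped by $g$. Let $\bG_n$ be subgroups of $\{-1,1\}^n$ with $\rho\{g\in\bG_n:0<|g|\le L\}\to0$ for every fixed $L$. Then the tests based on $\bG_n$ and $S_n$ satisfy C1.
\end{corollary}

\begin{proof}
Fix $k$ and $L$. In the proof of Lemma~\ref{lem:cells}, set to zero the sums of all cells with at most $L$ elements. This removes at most $kL$ terms from each $T(X)-T(h^uX)$. By sign stability, $\hat U$ is unchanged with probability tending to one. As zero is a symmetric variable, the limiting error is at most $\frac k2\sup_{j>L}\sup_{\cP}s(F^j)+3k^{-1/3}$. Let $L\to\infty$ and then $k\to\infty$.
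\end{proof}

The Kolmogorov distance suffices above because of monotonicity. For other finite groups and arbitrary functions of the sum, total variation takes its place. A result in this metric was suggested by \citet{KASHLAK}.

\begin{proposition}
\label{prop:tv}
Let $K$ be a finite group of bounded linear maps on a separable Hilbert space, and let $K^n$ act coordinatewise on iid observations in that space. The tests based on $T(S_n)$ satisfy C1 uniformly over $F\in\cP$ and over all real Borel functions $T$ if and only if
\[
\sup_{F\in\cP}\,\max_{g\in K}\,\lVert\mathrm{law}(S_n)-\mathrm{law}(gS_n)\rVert_{\mathrm{TV}}\to0 .
\]
\end{proposition}

\begin{proof}
The draws $g_1,\ldots,g_B\in K^n$ split the observations into cells indexed by $\omega\in K^B$, with sums $Z_\omega$. The cell sizes are exchangeable and tend to infinity in probability. The observed and randomized sums are $S^{(t)}=\sum_\omega\omega_tZ_\omega$, where $\omega_0$ is the identity.

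Fix $t\ge1$. Define an involution $\sigma$ of $K^B$ by $\sigma(\omega)_t=\omega_t^{-1}$ and $\sigma(\omega)_i=\omega_i\omega_t^{-1}$ for $i\ne t$, and put $Z'_{\sigma(\omega)}=\omega_tZ_\omega$. Under the stated condition, the laws of the arrays $Z$ and $Z'$ differ by $o(1)$ in total variation. Passing from $Z$ to $Z'$ exchanges $S^{(0)}$ with $S^{(t)}$ and fixes the other sums. Hence, each of the $B+1$ statistics is the largest with probability $1/(B+1)+o(1)$, and \eqref{eq:moments} gives C1.

Conversely, if $T$ is the indicator of a set $A$, then $2\E U_n-1=\Prob(S^{(0)}\in A)-\Prob(S^{(1)}\in A)$. Thus, C1 makes $S_n$ close in total variation to $S^{(1)}$, whose law is $K$-invariant.
\end{proof}

\subsection{Remark on ties}
\label{sec:ties}

For a fixed law $F$ other than the point mass at zero, $\Prob(\Delta_1=0)\to0$. This is immediate if $F$ is a point mass and follows from \eqref{eq:esseen} below otherwise. Ties then affect $U_n$ by $o_P(1)$, and Theorem~\ref{thm:one} holds for the conventional non-randomized p-values. The same applies in the next section to a fixed pair of laws, unless both are the same point mass.

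\section{Two sample testing}
\label{sec:two}

Let $X_1,\ldots,X_n\sim F$ and $Y_1,\ldots,Y_m\sim G$ be independent. Here $m=m_n$, $N=n+m$, and $n/N\to\lambda\in(0,1)$ as $n$ runs through the positive integers. The \emph{permutation test} uses the symmetric group on $N$ elements and $T=\bar X-\bar Y$. The pooled t-statistic gives the same test.

\begin{theorem}
\label{thm:two}
Let $\cP$ be any class of pairs $(F,G)$ of laws on $\real$, and consider the permutation test.
\begin{itemize}
\item[(a)] If $\lambda=1/2$, then each of C1, C2, and C3 is equivalent to
\begin{equation}
\label{eq:balanced}
\sup_{\cP}s\big((F\tilde G)^n\big)\to0 .
\end{equation}
\item[(b)] If $\lambda\ne1/2$ and $(G,F)\in\cP$ whenever $(F,G)\in\cP$, then each of C1, C2, and C3 is equivalent to
\begin{equation}
\label{eq:merge}
\sup_{\cP}d(F^n,G^n)\to0 .
\end{equation}
\end{itemize}
Moreover, \eqref{eq:merge} implies C1 for every class $\cP$ and every $\lambda\in(0,1)$.
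\end{theorem}

The assumption on $\cP$ in (b) says that the null hypothesis treats the two populations alike. It cannot be dropped. For Gaussian populations with equal means, the test is conservative when the larger sample has the larger variance \citep{ROMANO}, so that C2 holds while \eqref{eq:merge} fails.

Both cases use the following description. A permutation $g_t$ moves some $X_i$ into the second sample and equally many $Y_j$ into the first. It decreases $T$ by $(n^{-1}+m^{-1})\Delta_t$, where
\[
\Delta_t=\sum_{X_i\text{ moved by }g_t}X_i-\sum_{Y_j\text{ moved by }g_t}Y_j .
\]
Fix $B$. For $\omega\in\{0,1\}^B$, the $X_i$ that are moved by exactly those $g_t$ with $\omega_t=1$ form a cell of size $n_\omega$. The $Y_j$ likewise form cells of sizes $m_\omega$. Each new permutation splits each cell hypergeometrically, with variance $O(N)$. By induction on $B$, in probability,
\begin{equation}
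\label{eq:sizes}
\frac{n_\omega}N\to\lambda^{B-|\omega|+1}(1-\lambda)^{|\omega|},\qquad
\frac{m_\omega}N\to\lambda^{|\omega|}(1-\lambda)^{B-|\omega|+1},
\end{equation}
where $|\omega|=\sum_t\omega_t$.

\begin{lemma}
\label{lem:round}
Suppose that C3 or \eqref{eq:balanced} holds. Then the class of laws $F\tilde G$ is sign stable. Furthermore, along any sequence of sample sizes $n\to\infty$, let $n'_\omega,m'_\omega$ for $\omega\ne0$ be non-random integers that satisfy \eqref{eq:sizes} and
\[
\sum_{\omega:\,\omega_t=1}n'_\omega=\sum_{\omega:\,\omega_t=1}m'_\omega\qquad(t=1,\ldots,B).
\]
Replacing the cell sizes by these integers changes the law of $(I_1,\ldots,I_B)$ by $o(1)$, uniformly over $\cP$.
\end{lemma}

\begin{proof}
The variable $\Delta_1$ is a sum of $L_n$ independent terms with law $F\tilde G$, where $L_n/n\to1-\lambda$ in probability. Under C3, \eqref{eq:bothsigns} holds as before, and Lemma~\ref{lem:stable} gives sign stability. Under \eqref{eq:balanced}, the last assertion of that lemma applies.

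Realize each cell as an initial segment of its own iid sequence. Let $\Delta_t'$ be the version of $\Delta_t$ with the new sizes, and condition on the old sizes. For a fixed $t$, the sums $\Delta_t$ and $\Delta'_t$ share all but $o_P(N)$ terms. Pair as many shared $X_i$ as possible with shared $Y_j$, and let $W$ be the sum of these differences. Both $\Delta_t$ and $\Delta_t'$ contain equal numbers of $X_i$ and $Y_j$. Hence, each equals $W$ plus an independent sum of $o_P(N)$ terms with law $F\tilde G$, while $W$ has order $N$ terms. By sign stability, both have the sign of $W$ with probability tending to one. A union bound over $t$ finishes the proof.
\end{proof}

\subsection{Case $\lambda=1/2$}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Assume C3 or \eqref{eq:balanced}, and apply Lemma~\ref{lem:round} with $n'_\omega=m'_\omega=\lfloor2^{-B}n\rfloor$. Then $\Delta_t'=\sum_{\omega:\omega_t=1}Z_\omega$, where the $Z_\omega$ are iid with law $(F\tilde G)^{\lfloor2^{-B}n\rfloor}$.

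In the sign-flip test for $n$ observations from $F\tilde G$, the $B$ draws create cells of size $2^{-B}n+o_P(n)$. By sign stability, these sizes can also be replaced by $\lfloor2^{-B}n\rfloor$, as in the proof of Theorem~\ref{thm:one}. This produces the same variables $\Delta'_t$. By \eqref{eq:moments}, each moment of $U_n$ differs between the two tests by $o(1)$ uniformly over $\cP$. Conditions C1 and C3 are both determined by the limits of these moments. Thus, Theorem~\ref{thm:one} shows that C3 implies \eqref{eq:balanced} and that \eqref{eq:balanced} implies C1.
\end{proof}

\subsection{Case $\lambda\ne1/2$}

\begin{proof}[Proof of the rest of Theorem~\ref{thm:two}]
Assume \eqref{eq:merge}, with any $\cP$ and any $\lambda$. Given the permutations and tie-breakers, the event in \eqref{eq:moments} is a half-line in each cell sum. Replace the laws $G^{m_\omega}$ of the $Y$ cell sums by $F^{m_\omega}$, one at a time. The result is the test for two samples from $F$, which is exact. Hence,
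\[
\Big|\E U_n^B-\frac1{B+1}\Big|\le\sum_\omega\E\,d(F^{m_\omega},G^{m_\omega})\to0
\]
uniformly over $\cP$, which is C1.

Now assume C3 in the setting of (b). Let $a,b\to\infty$ be integers with $b/a\to\theta:=\lambda/(1-\lambda)$, and take $n=\lfloor a/(1-\lambda)^2\rfloor$. Lemma~\ref{lem:round} applies with $B=2$ and
\[
n'_{11}=m'_{10}=m'_{01}=a,\qquad m'_{11}=n'_{10}=n'_{01}=b .
\]
With these sizes, $\Delta_1'=V-W_1$ and $\Delta_2'=V-W_2$ for independent variables
\[
V\sim\mu:=F^a\tilde G^b,\qquad W_1,W_2\sim\nu:=G^a\tilde F^b .
\]
Exchanging $F$ and $G$ exchanges $\mu$ and $\nu$. By \eqref{eq:excess} and Lemma~\ref{lem:median}, uniformly over $\cP$,
\[
\cE_n(F,G)+\cE_n(G,F)=\frac43-2\{\psi(\mu,\nu)+\psi(\nu,\mu)\}+o(1)\ \ge\ \frac43\,d(\mu,\nu)^3-o(1).
\]
Thus, C3 forces $\sup_{\cP}d(\mu,\nu)\to0$. As $\theta\ne1$, Lemma~\ref{lem:cancel} below gives \eqref{eq:merge}.
\end{proof}

It remains to separate $F$ from $G$ in these convolutions. This needs two facts about the concentration function $Q(\mu,\ell)=\sup_y\mu(y,y+\ell]$. The first is the inequality of \citet{ESSEEN}: for an absolute constant $C$, every law $\mu$, every $k\ge1$, and every $\ell>0$,
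\begin{equation}
\label{eq:esseen}
Q(\mu^k,\ell)\le C\Big(k\int\min\{1,z^2/\ell^2\}\,d(\mu\tilde\mu)(z)\Big)^{-1/2}.
\end{equation}
The second is that, if $\ell\ge0$ and a law $\gamma$ has $\gamma[-\ell,\ell]\ge1-\eta$, then
\begin{equation}
\label{eq:desmooth}
d(\mu,\nu)\le d(\mu\gamma,\nu\gamma)+2\eta+\min\{Q(\mu,2\ell),Q(\nu,2\ell)\}.
\end{equation}
Indeed, let $\epsilon=d(\mu\gamma,\nu\gamma)+2\eta$. Comparing $\mu\gamma$ and $\nu\gamma$ at $y\pm\ell$ gives
\[
\mu(-\infty,y-2\ell]-\epsilon\le\nu(-\infty,y]\le\mu(-\infty,y+2\ell]+\epsilon ,
\]
and the same holds with $\mu$ and $\nu$ exchanged.

\begin{lemma}
\label{lem:cancel}
Let $\theta>0$ and $\theta\ne1$. Suppose that $\sup_{\cP}d(F^a\tilde G^b,G^a\tilde F^b)\to0$ whenever $a\to\infty$ and $b/a\to\theta$. Then \eqref{eq:merge} holds.
\end{lemma}

\begin{proof}
Write $\approx$ when the distance $d$ tends to zero uniformly over $\cP$. Reflecting both laws in the hypothesis exchanges the roles of $a$ and $b$, so it can be assumed that $\theta<1$. For integers $e\to\infty$, put
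\[
b=\Big\lfloor\frac{\theta e}{1-\theta^2}\Big\rfloor,\qquad
c=\Big\lfloor\frac{\theta^2e}{1-\theta^2}\Big\rfloor,\qquad a=e+c .
\]
Both $b/a$ and $c/b$ tend to $\theta$. The hypothesis for $(a,b)$ and the reflected hypothesis for $(b,c)$ give
\[
F^e(F^cG^c\tilde G^b)=F^a\tilde G^bG^c\approx G^a\tilde F^bG^c\approx G^a\tilde G^bF^c=G^e(F^cG^c\tilde G^b).
\]
Fix an integer $k$, and let $j=\lfloor n/k\rfloor$ and $\gamma=(F\tilde F)^j(G\tilde G)^j$. Split $n$ into a fixed number of nearly equal parts $e$. If this number is large enough, then $c\le b\le j$ for each part and all large $n$. In that case $F^cG^c\tilde G^b$ is a convolution factor of $\gamma$, and so $F^e\gamma\approx G^e\gamma$. Exchanging one part at a time yields
\begin{equation}
\label{eq:smoothed}
F^n\gamma\approx G^n\gamma .
\end{equation}

To remove $\gamma$, fix $\eta\in(0,1)$. For each $n$ and $(F,G)$, let $\ell\ge0$ be the least number such that both $(F\tilde F)^j$ and $(G\tilde G)^j$ give mass at least $1-\eta$ to $[-\ell,\ell]$. Then $\gamma[-2\ell,2\ell]\ge1-2\eta$. If $\ell=0$, then $Q(F^n,4\ell)=0$. If $\ell>0$, then by minimality one of the two laws, say $(F\tilde F)^j$, gives mass at least $\eta$ to $\{|z|\ge\ell\}$. By \eqref{eq:esseen},
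\[
Q(F^n,4\ell)\le4\,Q\big((F^j)^k,\ell\big)\le4C(k\eta)^{-1/2}.
\]
In both cases, \eqref{eq:desmooth} and \eqref{eq:smoothed} give
\[
\limsup_{n\to\infty}\,\sup_{\cP}d(F^n,G^n)\le4\eta+4C(k\eta)^{-1/2}.
\]
Let $k\to\infty$ and then $\eta\to0$.
\end{proof}

\section{The domain of asymptotic symmetry}
\label{sec:domain}

Each of \eqref{eq:sym}, \eqref{eq:balanced}, and \eqref{eq:merge} says that the convolution powers of two laws merge. The pairs are $(F,\tilde F)$, $(F\tilde G,\tilde FG)$, and $(F,G)$, respectively. For fixed laws, merging can be checked without computing any convolution power. Let $\Phi$ be the standard normal distribution function. For $X\sim F$, $Y\sim G$, and $x>0$, define
\begin{align*}
D(x)&=\sup_y\Big|\E\,\Phi\Big(\frac{X-y}x\Big)-\E\,\Phi\Big(\frac{Y-y}x\Big)\Big|,\\
h(x)&=\E\min\{1,X^2/x^2\}+\E\min\{1,Y^2/x^2\}.
\end{align*}

\begin{theorem}
\label{thm:domain}
Suppose that at least one of $F$ and $G$ is not a point mass. Then $d(F^n,G^n)\to0$ if and only if $D(x)=o(h(x))$ as $x\to\infty$.
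\end{theorem}

\begin{proof}
Let $\gamma_x$ be the centred Gaussian law with variance $x^2$, so that $D(x)=d(F\gamma_x,G\gamma_x)$. The function $h$ is positive, continuous, and nonincreasing, and it tends to zero.

Suppose that $D=o(h)$. Define $h^*$ as $h$ with $X-X'$ and $Y-Y'$ in place of $X$ and $Y$, where $X'$ and $Y'$ are independent copies. Choose $R$ so that $|X'|\le R$ and $|Y'|\le R$ each have probability at least $1/2$. Using $X^2\le2(X-X')^2+2R^2$ on the first event, and likewise for $Y$, gives $h(x)\le4h^*(x)+8R^2/x^2$. Also, $x^2h^*(x)\ge h^*(1)>0$ for $x\ge1$. Hence, $h^*\ge ch$ on $[1,\infty)$ for some $c>0$.

Fix $A>0$, and choose $x=x_n\to\infty$ with $nh(x)=A$. Exchanging one factor at a time gives $d(F^n\gamma_x,G^n\gamma_x)\le nD(x)\to0$. By \eqref{eq:esseen}, one of $Q(F^n,x)$ and $Q(G^n,x)$ is at most $C(cA/2)^{-1/2}$. For an integer $L\geq1$, \eqref{eq:desmooth} with $\ell=Lx$ then gives
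\[
\limsup_{n\to\infty} d(F^n,G^n)\le4\Phi(-L)+2LC(cA/2)^{-1/2}.
\]
Let $A\to\infty$ and then $L\to\infty$.

The converse uses convolution operators, as in \citet{TROTTER}. Let $a_x=\E[X\ind_{|X|\le x}]$, $b_x=\E[Y\ind_{|Y|\le x}]$, and $\beta=(b_x-a_x)/x$. Put $w=h(x)+|\beta|$, which tends to zero because $|\beta|\le2\sqrt{h(x)}$. Define
\[
P_1f(u)=\E f\Big(u+\frac{X-a_x}x\Big),\qquad P_2f(u)=\E f\Big(u+\frac{Y-a_x}x\Big).
\]
Truncation at $x$ alters $X$ with probability at most $h(x)$, and $(X\ind_{|X|\le x}-a_x)/x$ has mean zero and variance at most $h(x)$. The same holds for $Y$ and $b_x$. If $f$, $f'$, and $f''$ are bounded by $1$, Taylor's theorem therefore gives
\begin{equation}
\label{eq:taylor}
\lVert P_1f-f\rVert_\infty\le3h(x),\qquad \lVert P_2f-f(\cdot+\beta)\rVert_\infty\le3h(x).
\end{equation}
In particular, $\lVert(P_i-1)f\rVert_\infty\le3w$ for $i=1,2$. The $P_i$ are contractions that commute with differentiation, and $\Phi$ and its first four derivatives are bounded by $1$. Hence, $\lVert(P_i-1)^2\Phi\rVert_\infty\le9w^2$.

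Apply the identity
\[
P_i^n=1+n(P_i-1)+\sum_{j=0}^{n-2}(n-1-j)P_i^j(P_i-1)^2
\]
to $\Phi$ for $i=1,2$ and subtract. Since $\lVert P_1\Phi-P_2\Phi\rVert_\infty=D(x)$ and $\lVert P_1^n\Phi-P_2^n\Phi\rVert_\infty=d(F^n\gamma_x,G^n\gamma_x)$, the result is
\[
nD(x)\le d(F^n,G^n)+9n^2w^2 .
\]
If $d(F^n,G^n)\to0$, then taking $n=\lfloor\epsilon/w\rfloor$ gives $\limsup_{x}D(x)/w\le9\epsilon$ for every $\epsilon>0$. Thus, $D=o(h+|\beta|)$. Lastly, \eqref{eq:taylor} gives $D\ge|\Phi(\beta)-\Phi(0)|-6h\ge|\beta|/3-6h$ for large $x$. Therefore, $\beta=O(h)$ and $D=o(h)$.
\end{proof}

For finite variances, the central limit theorem shows that \eqref{eq:sym} means a zero mean, \eqref{eq:balanced} means equal means, and \eqref{eq:merge} means equal means and variances. This recovers the conditions of \citet{ROMANO}. Two examples outside that setting follow.

\begin{example}[Power tails]
In Example~\ref{ex:intro}, $n^{-1/\kappa}S_n$ converges to a continuous, mean zero stable law that determines and is determined by $(c_+,c_-)$ \citep[Section XVII.5]{FELLER}. The convergence also holds in the distance $d$, so \eqref{eq:sym} holds exactly when $c_+=c_-$. In particular, a zero mean and a finite moment of any given order below two do not ensure validity.

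Let $G$ be a second such law with the same $\kappa$ and constants $c'_+,c'_-$. The constants of $F\tilde G$ are $c_++c'_-$ and $c_-+c'_+$. Hence, the balanced permutation test is valid exactly when $c_+-c_-=c'_+-c'_-$. An unbalanced test is valid for both orderings exactly when $c_+=c_+'$ and $c_-=c_-'$. If $X$ is a centred Pareto variable and $Y$ is distributed as $2X$, then even the balanced test fails. Equal sample sizes therefore do not protect against unequal scales when the tails are heavy and skewed.
\end{example}

\begin{example}[No limit law]
Let $t(x)=\Prob(|X|>x)$ be slowly varying. No subsequence of $S_n$ has a nondegenerate limit under any affine normalization \citep[Section XVII.9]{FELLER}. Take $Y=-X$ in Theorem~\ref{thm:domain}. Karamata's theorem gives $\E[|X|\ind_{|X|\le x}]=o(xt(x))$. Thus, $h(x)\sim2t(x)$, and replacing $X$ by $X\ind_{|X|>x}$ changes $D(x)$ by $o(t(x))$. With $r(x)=|\Prob(X>x)-\Prob(X<-x)|$, this gives the upper bound in
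\[
r(x)-o(t(x))\le D(x)\le\sup_{z\ge x}r(z)+o(t(x)).
\]
The lower bound follows from slow variation on taking $y=0$ in the definition of $D$. Hence, the sign-flip test is asymptotically exact if and only if $\Prob(X>x)/t(x)\to1/2$.
\end{example}

\section{Discussion}

For the sign-flip and permutation tests of means, asymptotic symmetry of sums accounts for all of the robustness that these tests have, in the sense of Theorems~\ref{thm:one} and~\ref{thm:two}. Asymptotic normality is one way to acquire that symmetry. Because the theorems are uniform over arbitrary classes, they also cover linear statistics of vector data: take $\cP$ to be the class of one-dimensional projections.

Necessity relies on identical distributions within each sample. For the deterministic data $1,-1,1,-1,\ldots$, the variable $U_n$ tends to $1/2$, and the two-sided test is conservative at every level. Validity for fixed heterogeneous populations is a separate subject; see \citet{SDT} for binary outcomes.

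Three questions are not settled here. Condition C3 averages over all levels, and it is open whether validity at all sufficiently small levels already forces asymptotic symmetry. Secondly, when $\lambda\ne1/2$, both orderings of the populations are needed to deduce \eqref{eq:merge} from C2, but it is open whether C1 for a single ordering suffices. Lastly, Proposition~\ref{prop:tv} uses finitely many cells, and a different argument would be needed for a continuous group such as $SO(d)$.

\appendix

\section{Direct computation for a non-random sample size}
\label{app:fixed}

Let $F_n$ put mass $2/n$ at $-n/2$ and the remaining mass at $1$, and apply the sign-flip test to $n$ observations from $F_n$. The number $J$ of negative observations is asymptotically Poisson with mean $2$. Given $J$, the flipped sum is $\Delta_1=W-nV/2$ with independent $W\sim\text{Binomial}(n-J,1/2)$ and $V\sim\text{Binomial}(J,1/2)$. In the limit, $\Delta_1$ is positive if $V=0$, has a fair sign if $V=1$, and is negative if $V\ge2$. Hence, $2U_n-1$ converges in law to $(J+2)2^{-J}-1$ with $J$ Poisson. For this variable,
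\[
\E[(J+2)z^J]=(2z+2)e^{2z-2},\qquad \E[(J+2)^2z^J]=\{(2z+2)^2+2z\}e^{2z-2}.
\]
By \eqref{eq:excess},
\[
\cE_n\to\frac23-6e^{-1}+\frac{27}4e^{-3/2}\approx-0.034 .
\]
Thus, the average over-rejection can be negative at an individual sample size, however large, in contrast to Corollary~\ref{cor:poisson}. The proof of Theorem~\ref{thm:one} avoids this by using the behaviour of the test at much smaller sample sizes as well, through Lemma~\ref{lem:stable}.

\begin{thebibliography}{99}

\bibitem[Canay et~al.(2017)]{CRS}
I.~A. Canay, J.~P. Romano, and A.~M. Shaikh. Randomization tests under an approximate symmetry assumption. \emph{Econometrica}, 85:1013--1030, 2017.

\bibitem[Cavaliere and Georgiev(2020)]{CG}
G.~Cavaliere and I.~Georgiev. Inference under random limit bootstrap measures. \emph{Econometrica}, 88:2547--2574, 2020.

\bibitem[Cavaliere et~al.(2013)]{CGT}
G.~Cavaliere, I.~Georgiev, and A.~M.~R. Taylor. Wild bootstrap of the sample mean in the infinite variance case. \emph{Econometric Reviews}, 32:204--219, 2013.

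\bibitem[Chung and Romano(2013)]{CHUNG}
E.~Chung and J.~P. Romano. Exact and asymptotically robust permutation tests. \emph{Annals of Statistics}, 41:484--507, 2013.

\bibitem[Dutz and Zhang(2025)]{DUTZ}
D.~Dutz and X.~Zhang. Limitations of randomization tests in finite samples. arXiv:2512.07099, 2025.

\bibitem[Esseen(1968)]{ESSEEN}
C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 9:290--308, 1968.

\bibitem[Feller(1971)]{FELLER}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume~II. Wiley, second edition, 1971.

\bibitem[Fisher(1935)]{FISHER}
R.~A. Fisher. \emph{The Design of Experiments}. Oliver and Boyd, 1935.

\bibitem[Gin\'e et~al.(1997)]{GGM}
E.~Gin\'e, F.~G\"otze, and D.~M. Mason. When is the Student $t$-statistic asymptotically standard normal? \emph{Annals of Probability}, 25:1514--1531, 1997.

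\bibitem[Goldreich and Levin(1989)]{GL}
O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way functions. In \emph{Proceedings of the 21st ACM Symposium on Theory of Computing}, pages 25--32, 1989.

\bibitem[Hartigan(1969)]{HARTIGAN}
J.~A. Hartigan. Using subsample values as typical values. \emph{Journal of the American Statistical Association}, 64:1303--1317, 1969.

\bibitem[Hoeffding(1952)]{HOEFFDING52}
W.~Hoeffding. The large-sample power of tests based on permutations of observations. \emph{Annals of Mathematical Statistics}, 23:169--192, 1952.

\bibitem[Hoeffding(1963)]{HOEFFDING63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Janssen(1997)]{JANSSEN}
A.~Janssen. Studentized permutation tests for non-i.i.d.\ hypotheses and the generalized Behrens--Fisher problem. \emph{Statistics \& Probability Letters}, 36:9--21, 1997.

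\bibitem[Janssen and Pauls(2003)]{JP}
A.~Janssen and T.~Pauls. How do bootstrap and permutation tests work? \emph{Annals of Statistics}, 31:768--806, 2003.

\bibitem[Kashlak(2022)]{KASHLAK}
A.~B. Kashlak. Asymptotic symmetry and group invariance for randomization. arXiv:2211.00144, 2022.

\bibitem[Koning and Hemerik(2024)]{KH}
N.~W. Koning and J.~Hemerik. More efficient exact group invariance testing: using a representative subgroup. \emph{Biometrika}, 111:441--458, 2024.

\bibitem[Lehmann(1951)]{LEHMANN}
E.~L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. \emph{Annals of Mathematical Statistics}, 22:165--179, 1951.

\bibitem[Peres(2004)]{PERES}
Y.~Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

\bibitem[Pitman(1937)]{PITMAN}
E.~J.~G. Pitman. Significance tests which may be applied to samples from any populations. \emph{Supplement to the Journal of the Royal Statistical Society}, 4:119--130, 1937.

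\bibitem[Ritzwoller et~al.(2024)]{RRS}
D.~M. Ritzwoller, J.~P. Romano, and A.~M. Shaikh. Randomization inference: theory and applications. arXiv:2406.09521, 2024.

\bibitem[Romano(1990)]{ROMANO}
J.~P. Romano. On the behavior of randomization tests without a group invariance assumption. \emph{Journal of the American Statistical Association}, 85:686--692, 1990.

\bibitem[Sudijono et~al.(2026)]{SDT}
T.~Sudijono, E.~Dobriban, and E.~Tchetgen Tchetgen. On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821, 2026.

\bibitem[Toulis(2019)]{TOULIS}
P.~Toulis. Asymptotic validity and finite-sample properties of approximate randomization tests. arXiv:1908.04218, 2019.

\bibitem[Trotter(1959)]{TROTTER}
H.~F. Trotter. An elementary proof of the central limit theorem. \emph{Archiv der Mathematik}, 10:226--234, 1959.

\end{thebibliography}

\end{document}
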